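# A Totally Asynchronous Block-Based Momentum Algorithm with Dry Friction: Acceleration and Robustness in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We present a totally asynchronous multiagent algorithm that minimizes a smooth, strongly convex function over a product of closed convex sets using perturbed gradients. Each of $N$ agents updates one block, of any dimension, and uses a counter to wait for the neighbor values it needs. Suppose that the Hessian is block diagonally dominant with margin $\mu$, the condition number is $\kappa$, and each agent's gradient has an arbitrary error of unknown size at most $\delta$. We bound the worst agent's error by a quantity that halves every $\mathcal O(\sqrt\kappa\log 2N)$ operation cycles until it reaches $\mathcal O(\delta\log(2N)/\mu)$. Existing guarantees for totally asynchronous momentum methods need order $\kappa$ cycles per halving, and we show that the usual accelerated tunings of the heavy ball and Nesterov methods can sustain errors of order $\sqrt N\delta/(\mu\log^2N)$. With additional zero-mean subexponential noise of known size $\sigma$, an accuracy $\epsilon$ above an error floor of $\tilde{\mathcal O}(\delta/\mu)$ is reached with high probability in $\tilde{\mathcal O}(\sqrt\kappa+\sigma^2/(\mu\epsilon)^2)$ cycles. The floor and both terms are optimal up to logarithmic factors. Without diagonal dominance, the results hold with a sensitivity constant between $1$ and $\sqrt N$.**

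## I. Introduction

When an optimization problem is divided among the agents of a network, each agent needs its own part of the solution to be accurate. The natural measure of error is then the maximum over agents. The agents may also compute and communicate with unbounded delays, which is called *total asynchrony* [2, Chapter 6]. Progress in this setting is counted in *operation cycles*, during each of which every agent computes and is heard by its neighbors.

Hustig-Schultz, Hendrickson, Hale, and Sanfelice [1, Theorem 4.5] give a double-update heavy ball algorithm whose maximum-norm error contracts by a fixed factor per cycle. They assume exact gradients, scalar blocks, and a $\mu$-diagonally dominant Hessian, and they leave nonscalar blocks and robustness to perturbations as future work. Their approach was extended to Nesterov's method in [3] and to generalized momentum in [4]. If $\bar H$ is the largest diagonal entry of the Hessian, then the contraction factors in all three papers exceed $1-\mu/\bar H$. These guarantees therefore need order $\kappa:=2\bar H/\mu$ cycles to halve the error, as gradient descent does.

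With exact gradients, a faster rate follows from running Nesterov's method [5] through a synchronizer [6]. The difficulty is to accelerate without losing robustness. If each agent's gradient is wrong by at most $\delta$, then the contraction property keeps the limiting error of gradient descent below $\delta/\mu$, whatever the number $N$ of agents. Accelerated methods with inexact gradients are studied in [7], [8], [9], [10], among others. Their Euclidean bounds involve the total gradient error, which can be $\sqrt N\delta$. Section V shows that this loss is real, since momentum can carry the errors of many agents to a single one.

A similar gap exists for random noise of size $\sigma$ per agent. To reach accuracy $\epsilon$, the accelerated bounds of [11] need order $N\sigma^2/(\mu\epsilon)^2$ steps. Maximum-norm bounds for stochastic approximation [12], applied to the gradient map, need order $\kappa\sigma^2\log N/(\mu\epsilon)^2$ steps. The variance-reduced method of [13] uses a stronger oracle, which evaluates each random sample at several points.

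We give one algorithm that closes both gaps up to logarithmic factors. Under the assumptions of [1], it halves its error bound every $\mathcal O(\sqrt\kappa\log2N)$ cycles and has an error floor of $\mathcal O(\delta\log(2N)/\mu)$ (Theorem 4.7). Under subexponential noise, its statistical cost is $\sigma^2/(\mu\epsilon)^2$ times logarithms, with no power of $N$ or $\kappa$ (Theorem 4.9). The blocks may be vectors, and diagonal dominance may be replaced by a bound on the sensitivity of the minimizer. To our knowledge, these perturbation bounds are new even for synchronous agents.

The algorithm makes each agent pay a *dry friction* penalty for moving away from an anchor point. The friction is raised in small increments, and our key estimate, Lemma 4.12, shows that each increment halves a suitable optimality gap. Several ingredients are borrowed:

- The inner iteration is the accelerated mirror method of [14], [15], and the counters implement the synchronizer of [6].
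- Dry friction is used against gradient errors in [16].
- Stagewise $\ell_1$ penalties appear in [17], recentered regularization in [18], and shrinking balls in [19].
- The entropic regularizer is of the kind used in [20], and the hyperbolic cosine estimate follows [21].

Unlike in [1], an agent skips an update when a needed value has not arrived. No bound on delays is assumed. Our rate improves on that of [1] when $\kappa$ is large compared with $\log^2 2N$. We have not optimized the constants, which are large.

Section II collects preliminaries, and Section III states the problem. Section IV gives the algorithm, the main results, and their proofs. Section V gives lower bounds and a comparison with standard momentum methods.

## II. Preliminaries

### A. Notation

A vector $x=(x_1,\dots,x_N)$ has blocks $x_i\in\mathbb R^{m_i}$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and we set
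$$\|x\|_\infty:=\max_i|x_i|,\qquad \|x\|_1:=\sum_i|x_i|.$$
Thus $\langle b,x\rangle\le\|b\|_\infty\|x\|_1$ and $\|x\|_1\le\sqrt N|x|\le N\|x\|_\infty$. The Bregman divergence of a differentiable convex function $\psi$ is $D_\psi(v,u):=\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle$. We put $\varphi(s):=e^s-1-s$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### B. Properties of Two Radial Functions

The following functions are needed only for random noise. For $w\ge0$, $\beta>0$, and $u\in\mathbb R^m$, let
$$\psi(u):=w\int_0^{|u|}\ln(1+s/\beta)\,ds,\qquad F(u):=\cosh|u|. \tag{1}$$

*Lemma 2.1:* If $w>0$, then for all $u,h,q\in\mathbb R^m$,
$$\langle q,h\rangle\le D_\psi(u+h,u)+w(|u|+\beta)\,\varphi(|q|/w), \tag{2}$$
$$F(u+h)\le F(u)\big(1+\varphi(|h|)\big)+\langle\nabla F(u),h\rangle. \tag{3}$$

*Proof:* Both functions are twice continuously differentiable. The Hessian of $\psi$ has radial eigenvalue $w/(|u|+\beta)$ and tangential eigenvalue $w\ln(1+|u|/\beta)/|u|$, which is no smaller. With $B:=|u|+\beta$, Taylor's formula gives
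$$D_\psi(u+h,u)\ge w\int_0^{|h|}\frac{|h|-s}{B+s}\,ds=w\int_0^{|h|}\ln(1+s/B)\,ds.$$
Young's inequality for the mutually inverse functions $\ln(1+s/B)$ and $B(e^s-1)$ now gives (2).

Next, $\nabla^2F(u+sh)\preceq F(u+sh)I\preceq e^{s|h|}F(u)I$ for $s\ge0$. Since $\int_0^1(1-s)|h|^2e^{s|h|}ds=\varphi(|h|)$, Taylor's formula gives (3). $\square$

## III. Problem Statement

We address the following problem.

*Problem 1:* Design a totally asynchronous block-based algorithm for $\min_{x\in X}f(x)$ in which each agent has only perturbed values of its own partial gradient. For diagonally dominant problems, the algorithm should converge at an accelerated rate, and the effect of the perturbations on the worst agent should grow at most polylogarithmically with $N$. $\triangle$

We first construct a synchronous recursion in which only the gradient couples the blocks. We then show that totally asynchronous agents can execute it at a rate of at least one step per operation cycle.

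## IV. Asynchronous Momentum with Dry Friction

### A. Modeling

Agent $i\in\mathcal V:=\{1,\dots,N\}$ owns the block $x_i$. Its set $\mathcal N_i$ of essential neighbors contains every $\ell\ne i$ such that $\nabla_if$ depends on $x_\ell$. The communication graph is undirected, so $\ell\in\mathcal N_i$ if and only if $i\in\mathcal N_\ell$.

*Assumption 4.1 (Constraint set):* $X=X_1\times\dots\times X_N$, where each $X_i\subset\mathbb R^{m_i}$ is nonempty, closed, and convex.

*Assumption 4.2 (Objective):* The function $f$ is continuously differentiable on a neighborhood of $X$. On $X$, it is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$. We set $\kappa:=L/\mu$.

Let $x^*(b)$ be the minimizer of $f+\langle b,\cdot\rangle$ over $X$, and let $x^*:=x^*(0)$.

*Assumption 4.3 (Sensitivity):* The constant $\chi\ge1$ satisfies
$$\|x^*(b)-x^*\|_\infty\le\chi\|b\|_\infty/\mu\quad\text{for all } b. \tag{4}$$

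The next lemma shows that such a constant always exists, and that $\chi=1$ under the assumptions of [1].

*Lemma 4.4:* Let Assumption 4.1 hold.

(a) Under Assumption 4.2, (4) holds with $\chi=\sqrt N$.

(b) Suppose that $f$ is twice continuously differentiable and that the blocks of its Hessian $H$ satisfy
$$\Big(\mu+\sum_{\ell\ne i}|H_{i\ell}(x)|\Big)I\preceq H_{ii}(x)\preceq\bar HI\quad\text{for all } i\in\mathcal V,\ x\in X, \tag{5}$$
with $\mu>0$. Then Assumptions 4.2 and 4.3 hold with $L=2\bar H$ and $\chi=1$.

*Proof:* For (b), symmetry of $H$ gives
$$\sum_i\sum_{\ell\ne i}|H_{i\ell}||v_i||v_\ell|\le\sum_i|v_i|^2\sum_{\ell\ne i}|H_{i\ell}|.$$
Hence (5) implies $\mu I\preceq H\preceq2\bar HI$, and Assumption 4.2 follows.

In either case, let $d:=x^*(b)-x^*$. Since $X$ is a product, the two optimality conditions hold block by block. Adding them gives
$$\langle\nabla_if(x^*(b))-\nabla_if(x^*),d_i\rangle\le-\langle b_i,d_i\rangle\quad\text{for each } i.$$
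Summing over $i$ gives $\mu|d|\le|b|$, which proves (a). For (b), choose $i$ with $|d_i|=\|d\|_\infty$. Then $\langle d_i,(H(x)d)_i\rangle\ge\mu|d_i|^2$ on $X$. Integration along the segment from $x^*$ to $x^*(b)$ gives $\mu|d_i|\le|b_i|$. $\square$

A small $\chi$ does not require diagonal dominance. For example, on $X=\mathbb R^N$ the Hessian $\mu I+\theta\mathbf 1\mathbf 1^\top$ admits $\chi=2$ for every $\theta\ge0$.

In our algorithm, the $n$th gradient evaluations of all agents refer to a common point $y[n]\in X$, although they occur at different times. Agent $i$ obtains
$$g_i[n]=\nabla_if(y[n])+b_i[n]+\xi_i[n]. \tag{6}$$

*Assumption 4.5 (Perturbations):* The bias satisfies $\|b[n]\|_\infty\le\delta$ for all $n$, and one of the following holds.

1. $\sigma=0$ and $\xi[n]=0$ for all $n$.
2. $\sigma>0$, the sequences $b[n]$ and $\xi[n]$ are adapted to a filtration $(\mathcal F_n)$, and, for all $i$ and $n$,
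$$\mathbb E\big[\xi_i[n]\,\big|\,\mathcal F_{n-1}\big]=0,\qquad \mathbb E\big[e^{|\xi_i[n]|/\sigma}\,\big|\,\mathcal F_{n-1}\big]\le2.$$

The bias may be adversarial, and the noise may be correlated across agents.

Agent $i$ stores an estimate $\hat x^i_\ell\in X_\ell$ for each $\ell\in\mathcal N_i\cup\{i\}$. The initial estimates are deterministic and need not agree. The error at time $k$ is
$$\operatorname{err}(k):=\max_{i\in\mathcal V}\ \max_{\ell\in\mathcal N_i\cup\{i\}}|\hat x^i_\ell(k)-x^*_\ell|.$$
The agents know $N,\mu,L,\chi,\sigma$, and a positive bound $R_0\ge\operatorname{err}(0)$. For compact $X$, any positive upper bound on the diameters of the sets $X_i$ will do. They do not know $\delta$.

The synchronous recursion consists of *steps*, which are grouped into *stages*, which are grouped into *rounds*. Fix $p\in(0,1]$ and let $S:=\lceil\log_2(16N/p)\rceil\ge4$. A radius $R>0$ determines the parameters
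$$\eta:=\frac{\mu R}{40\chi S},\quad T:=\Big\lceil\max\Big\{8\sqrt\kappa,\ \frac{32S^2\sigma^2}{\eta^2}\Big\}\Big\rceil,\quad w:=\sigma\sqrt{\frac2T},\quad\beta:=2^{-S}R. \tag{7}$$
Note that $w\le\eta/(4S)$. Let $\Psi(u):=\frac\mu{32}|u|^2+\psi(u)$, with $\psi$ as in (1). For vectors with $N$ blocks, $\psi$, $\Psi$, and their divergences are summed over the blocks.

*Stages.* A stage with anchor $c\in X$ and friction $r$ starts from $x^0=z^0=c$. With $\alpha_t:=2/(t+1)$ and $\gamma_t:=2t/(T(T+1))$, its steps $t=1,\dots,T$ are
$$\begin{aligned}
y^t&=(1-\alpha_t)x^{t-1}+\alpha_tz^{t-1},\\
z_i^t&=\arg\min_{v\in X_i}\Big\{\gamma_t\langle g_i^t,v\rangle+\gamma_tr|v-c_i|+D_\Psi(v-c_i,\,z_i^{t-1}-c_i)\Big\},\\
x^t&=(1-\alpha_t)x^{t-1}+\alpha_tz^t.
\end{aligned} \tag{8}$$
Here $g^t=\nabla f(y^t)+b^t+\xi^t$ is the evaluation (6) at $y^t$. The output is $c^+:=x^T$. For scalar blocks and $\sigma=0$, the update of $z_i^t$ is a soft threshold followed by a projection.

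*Rounds.* A round with radius $R$ starts from a point $c^0\in X$ and runs $S$ stages. Stage $s$ has anchor $c^{s-1}$, friction $r_s:=(10s-1)\eta$, and output $c^s$.

*The recursion.* Let $\bar x^0$ collect the agents' initial estimates of their own blocks. Round $j=0,1,\dots$ has radius $R_j:=2^{-j}R_0$ and starts from $\bar x^j$. At its end,
$$\bar x^{j+1}_i:=\text{the projection of } c^S_i \text{ onto the ball } \{v:|v-\bar x_i^j|\le R_j\}. \tag{9}$$
This point lies between $\bar x_i^j$ and $c_i^S$, and hence in $X_i$.

Number all steps consecutively by $n=1,2,\dots$, and let $y[n]$ be the point at which step $n$ evaluates the gradient. After $n$ steps, agent $i$ can compute $y_i[n+1]$ from its own data. Its *packet* is then
$$\big(n,\ y_i[n],\ y_i[n+1],\ \hat x_i^i\big),$$
where $\hat x^i_i$ is its latest $\bar x_i^j$ and $y_i[0]$ is arbitrary. Let $K^i\subset\mathbb N$ be the set of computation times of agent $i$.

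**Algorithm 1** Totally Asynchronous Momentum with Dry Friction

1. Each agent $i$ sets its counter $n_i=0$ and sets $n^i_\ell=-1$ for all $\ell\in\mathcal N_i$.
2. At each time $k\in K^i$, agent $i$ does the following.
   - If $n^i_\ell\ge n_i$ for all $\ell\in\mathcal N_i$, it evaluates $g_i[n_i+1]$ from its stored packets, performs its part of step $n_i+1$, and increments $n_i$.
   - In either case, it sends its current packet to all $\ell\in\mathcal N_i$.
3. When agent $i$ receives a packet from $\ell$ whose counter exceeds $n^i_\ell$, it stores that packet in place of the old one and updates $n^i_\ell$ and $\hat x^i_\ell$ from it.

### B. Convergence Rate of Algorithm 1

We count operation cycles as in [1]. Let $k_0:=0$. Let $k_{q+1}$ be the first time by which every agent has had a computation event at or after $k_q$, and each of its neighbors has received a packet that it sent at or after $k_q$. Then $\operatorname{ops}(k):=\max\{q:k_q\le k\}$.

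*Assumption 4.6 (Infinitely many events):* Each $K^i$ is unbounded. On each directed link, the sending times of the delivered packets are unbounded.

This assumption gives $\operatorname{ops}(k)\to\infty$. It allows packets to be delayed arbitrarily, lost, or reordered.

*Theorem 4.7 (Robust accelerated rate): Let Assumptions 4.1–4.3, 4.5, and 4.6 hold with $\sigma=0$. Take $p=1$, so that $S=\lceil\log_2 16N\rceil$. Then every run of Algorithm 1 satisfies*
$$\operatorname{err}(k)\le\max\Big\{2a^{\operatorname{ops}(k)}R_0,\ \frac{240\,\chi S\,\delta}{\mu}\Big\},\qquad a:=2^{-1/(S\lceil8\sqrt\kappa\rceil)}, \tag{10}$$
*for all $k\in\mathbb N$. In particular, under block diagonal dominance (5), this holds with $\chi=1$ and $\kappa=2\bar H/\mu$.*

For $\delta=0$, the estimates converge exponentially to $x^*$, and $1-a$ is of order $1/(\sqrt\kappa\log2N)$. The corresponding quantity in [1], [3], [4] is below $2/\kappa$.

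If the target accuracy is fixed in advance, then the factor $\log N$ in the number of cycles becomes an additive term.

*Corollary 4.8: In the setting of Theorem 4.7, let $0<\epsilon\le R_0/2$ and $\delta\le\mu\epsilon/(40\chi S)$. Use the parameters (7) for $R=2\epsilon$. Replace the recursion by $M:=\lceil\log_2(R_0/R)\rceil$ consecutive stages with friction $9\eta$, followed by one round whose output $c^S$ is kept as the estimate. Then $\operatorname{err}(k)\le\epsilon$ whenever*
$$\operatorname{ops}(k)\ge1+(M+S)\lceil8\sqrt\kappa\rceil=\mathcal O\big(\sqrt\kappa\log(NR_0/\epsilon)\big).$$

*Theorem 4.9 (Bias and noise): Let Assumptions 4.1–4.3, 4.5, and 4.6 hold. Let $0<\epsilon\le R_0$ and $J_\epsilon:=\lceil\log_2(3R_0/\epsilon)\rceil$. With probability at least $1-pJ_\epsilon$, Algorithm 1 satisfies*
$$\operatorname{err}(k)\le\max\{\epsilon,\ 240\chi S\delta/\mu\}$$
*simultaneously for all $k$ such that*
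$$\operatorname{ops}(k)\ge1+9S\sqrt\kappa\,J_\epsilon+C\,\frac{\chi^2S^5\sigma^2}{\mu^2\epsilon^2}, \tag{11}$$
*where $C$ is an absolute constant.*

### C. Proofs

The first lemma reduces the analysis to the synchronous recursion.

*Lemma 4.10:* Algorithm 1 computes the iterates of the synchronous recursion. At every time $k$, all counters $n_i$ and $n^i_\ell$ are at least $\operatorname{ops}(k)-1$.

*Proof:* A neighbor $\ell$ of $i$ advances from $n$ to $n+1$ only if $n_i\ge n_i^\ell\ge n$. Hence $n^i_\ell\le n_\ell\le n_i+1$ at all times. When agent $i$ passes the test in line 2, its stored packet from $\ell$ therefore has counter $n_i$ or $n_i+1$. In both cases the packet contains $y_\ell[n_i+1]$. This proves the first claim.

Counters never decrease, and they are at least $-1$ initially. Suppose that all counters are at least $q-1$ at time $k_q$. At any computation event of agent $i$ from then on, either $n_i\ge q$ already, or $n_i=q-1$ and the test is passed. Thus every packet sent from $k_q$ on has counter at least $q$, and all counters are at least $q$ at time $k_{q+1}$. $\square$

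The next lemma shows that the perturbations during a stage act like a change of at most $\eta$ in the friction.

*Lemma 4.11 (One stage):* Suppose that $\delta\le\eta/2$ and $r\ge\eta$. There is a random variable $Z$, which does not depend on $v$, such that for all $v\in X$,
$$f(c^+)+(r-\eta)\|c^+-c\|_1\le f(v)+(r+\eta)\|v-c\|_1+\frac\mu{16}|v-c|^2+Z. \tag{12}$$
If $\sigma=0$, then $Z=0$. Otherwise, the expectation of $Z$, conditioned on the history before the stage, is at most $5Nw\beta$.

*Proof:* Put
$$u:=v-c,\qquad u^t:=z^t-c,\qquad d:=\sum_{t=1}^T\gamma_t\|u^t\|_1,\qquad \Gamma_t:=\sum_{\tau\le t}\gamma_\tau.$$
Then $\Gamma_0=0$, $\Gamma_T=1$, and $\alpha_t=\gamma_t/\Gamma_t$. Hence $c^+=\sum_t\gamma_tz^t$ and $\|c^+-c\|_1\le d$. Also, $L\gamma_t^2/\Gamma_t\le4L/T^2\le\mu/16$.

We have $x^t-y^t=\alpha_t(u^t-u^{t-1})$. Smoothness at $y^t$, followed by convexity, gives
$$\Gamma_tf(x^t)\le\Gamma_{t-1}f(x^{t-1})+\gamma_tf(v)+\gamma_t\langle\nabla f(y^t),u^t-u\rangle+\frac\mu{32}|u^t-u^{t-1}|^2.$$
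The optimality condition for $z^t$ in (8) gives the three-point inequality
$$\gamma_t\langle g^t,u^t-u\rangle+\gamma_tr\big(\|u^t\|_1-\|u\|_1\big)\le D_\Psi(u,u^{t-1})-D_\Psi(u,u^t)-D_\Psi(u^t,u^{t-1}).$$
We add these inequalities and sum over $t$. The quadratic part of $D_\Psi(u^t,u^{t-1})$ cancels the last term of the first inequality, and $D_\Psi(u,u^0)=\Psi(u)$. The bias contributes $\sum_t\gamma_t\langle b^t,u-u^t\rangle\le\delta(\|u\|_1+d)$. Therefore
$$\begin{aligned}
f(c^+)+(r-\delta)d\le{}& f(v)+(r+\delta)\|u\|_1+\frac\mu{32}|u|^2+\psi(u)\\
&+\sum_t\Big(\gamma_t\langle\xi^t,u-u^t\rangle-D_\psi(u^t,u^{t-1})\Big).
\end{aligned} \tag{13}$$
If $\sigma=0$, then $\xi^t=0$ and $\psi=0$, so (12) follows with $Z=0$.

Now let $\sigma>0$ and $\Xi:=\sum_t\gamma_t\xi^t$. Write $u-u^t=u-u^{t-1}-(u^t-u^{t-1})$. Apply (2) blockwise, at the base point $0$ to $\langle\Xi,u\rangle$ and at the base point $u^{t-1}$ to $\langle-\gamma_t\xi^t,u^t-u^{t-1}\rangle$. This bounds the sum in (13) by $\psi(u)+2wd+Z$, where
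$$Z:=w\beta\sum_i\varphi\Big(\frac{|\Xi_i|}w\Big)-\sum_t\gamma_t\langle\xi^t,u^{t-1}\rangle+w\sum_{t,i}\big(|u_i^{t-1}|+\beta\big)\varphi\Big(\frac{\gamma_t|\xi^t_i|}w\Big)-2wd.$$
Since $\beta=2^{-S}R$, we have
$$\ln(1+|u_i|/\beta)\le\ln(1+2^S)+\ln(1+|u_i|/R)\le S+|u_i|/R.$$
Together with $w\le\eta/(4S)$, this gives
$$2\psi(u)\le2wS\|u\|_1+\frac{2w}R|u|^2\le\frac\eta2\|u\|_1+\frac\mu{32}|u|^2.$$
Because $\delta\le\eta/2$ and $\delta+2w\le\eta$, (12) follows.

It remains to bound the conditional expectation of $Z$. Each step changes $z$ by at most $16(|g^t|+r\sqrt N)/\mu$, and $\nabla f$ is Lipschitz, so all iterates have finite moments. The second sum in $Z$ thus has mean zero.

For $\lambda\in[0,1]$ and $s\ge0$, the power series of $\varphi$ gives $\varphi(\lambda s)\le\lambda^2(e^s-1)$. Take $\lambda=\gamma_t\sigma/w$. Since $\gamma_t\le2/T$, we have $\lambda^2=\gamma_t^2T/2\le\gamma_t\le1$. Assumption 4.5 then yields
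$$\mathbb E\big[\varphi(\gamma_t|\xi_i^t|/w)\,\big|\,\text{history before step } t\big]\le\gamma_t. \tag{14}$$
Since $u^0=0$ and $\gamma_t\le2\gamma_{t-1}$ for $t\ge2$, we have $\sum_t\gamma_t\|u^{t-1}\|_1\le2d$. By (14), the last two terms of $Z$ together have mean at most $Nw\beta$.

Finally, apply (3) and (14) to the partial sums of $\Xi_i/w$. This gives $\mathbb E\,F(\Xi_i/w)\le\prod_t(1+\gamma_t)\le e$. Since $\varphi(s)\le2(\cosh s-1)$, the first term of $Z$ has mean at most $2(e-1)Nw\beta\le4Nw\beta$. $\square$

For $c\in X$ and $\rho\ge0$, define the *gap at friction $\rho$* by
$$\Delta_\rho(c):=\max_{v\in X}\big\{f(c)-f(v)-\rho\|v-c\|_1\big\}\ge0.$$
It is the largest decrease of $f$ that is available after paying for friction.

*Lemma 4.12 (Raising the friction halves the gap):* For all $c\in X$ and $\rho\ge0$,
$$\|c-x^*\|_\infty\le\chi\rho/\mu+\sqrt{2\Delta_\rho(c)/\mu}. \tag{15}$$
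If $c^+\in X$ satisfies (12) for all $v\in X$ with $r=\rho+9\eta$, then
$$\Delta_{\rho+10\eta}(c^+)\le\tfrac12\Delta_\rho(c)+\tfrac54Z. \tag{16}$$

*Proof:* Let $\Delta:=\Delta_\rho(c)$, and let $\bar v$ attain this maximum. By strong convexity, for all $v\in X$,
$$\frac\mu2|v-\bar v|^2\le f(v)+\rho\|v-c\|_1-f(c)+\Delta.$$
Taking $v=c$ gives $\frac\mu2|c-\bar v|^2\le\Delta$. The optimality condition for $\bar v$ shows that $\bar v=x^*(b)$ for some subgradient $b$ of $\rho\|\cdot-c\|_1$. Since $\|b\|_\infty\le\rho$, (4) gives (15). The two strong convexity bounds also give
$$\frac\mu4|v-c|^2\le f(v)+\rho\|v-c\|_1-f(c)+2\Delta\quad\text{for all } v\in X. \tag{17}$$

Now put $\rho':=\rho+10\eta=r+\eta$, $\Delta':=\Delta_{\rho'}(c^+)$, and $m:=\|c^+-c\|_1$. Let $v$ attain the maximum that defines $\Delta'$. From (12) and $\|v-c\|_1\le\|v-c^+\|_1+m$,
$$\Delta'\le2\eta m+\frac\mu{16}|v-c|^2+Z. \tag{18}$$
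Inequality (12), evaluated at $c$ instead of $v$, gives $f(c^+)+(\rho+8\eta)m\le f(c)+Z$. Using also $\Delta'\ge0$, we obtain
$$f(v)+\rho\|v-c\|_1\le f(v)+\rho'\|v-c^+\|_1+\rho m\le f(c^+)+\rho m\le f(c)-8\eta m+Z.$$
Substitution in (17) gives
$$8\eta m+\frac\mu4|v-c|^2\le2\Delta+Z.$$
The first two terms on the right of (18) are one quarter of this left-hand side. Hence $\Delta'\le\frac14(2\Delta+Z)+Z$, which is (16). $\square$

Thus the gap falls geometrically while the friction grows only linearly. After $\mathcal O(\log(2N/p))$ stages, the gap has lost the factor $N$ that separates the Euclidean norm from the maximum norm.

*Lemma 4.13 (One round):* Suppose that $|c^0-x^*|\le\sqrt NR$ and $\delta\le\mu R/(80\chi S)$. Then $\|c^S-x^*\|_\infty\le R/2$ with probability at least $1-p$, conditioned on the history before the round. If $\sigma=0$, the bound holds surely.

*Proof:* The condition on $\delta$ says that $\delta\le\eta/2$. Let $Z_s$ be the variable of Lemma 4.11 for stage $s$, and let $E_s:=\Delta_{10s\eta}(c^s)$. Apply (12) to the first stage with $v=x^*$. Since $10\eta\le\mu R/16$,
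$$E_1\le f(c^1)-f(x^*)\le10\eta NR+\frac\mu{16}NR^2+Z_1\le\frac\mu8NR^2+Z_1.$$
For $s\ge2$, (16) gives $E_s\le\frac12E_{s-1}+\frac54Z_s$. Hence $E_S$ is at most $2^{-S}\mu NR^2/4$ plus a combination of the $Z_s$ with positive weights of total at most $5/2$. Using $w\le\mu R/(160S^2)$ and $2^{-S}\le p/(16N)$, we get
$$\mathbb E\,E_S\le2^{-S}\frac{\mu NR^2}4+\frac{25}2Nw\beta\le2^{-S}\frac{\mu NR^2}2\le p\,\frac{\mu R^2}{32}.$$
Since $E_S\ge0$, Markov's inequality gives $E_S\le\mu R^2/32$ with probability at least $1-p$. If $\sigma=0$, all $Z_s$ vanish and this bound holds surely. On this event, (15) gives
$$\|c^S-x^*\|_\infty\le\frac{10S\eta\chi}\mu+\frac R4=\frac R2.\qquad\square$$

*Proof of Theorems 4.7 and 4.9:* Let $\bar R:=80\chi S\delta/\mu$. Let $J$ be the first index with $R_J<\bar R$, with $J=\infty$ if $\delta=0$. Denote by $\mathcal A_j$ the event $\|\bar x^j-x^*\|_\infty\le R_j$. The event $\mathcal A_0$ holds by assumption.

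Suppose that $j<J$ and $\mathcal A_j$ holds. Then Lemma 4.13 applies to round $j$. The ball in (9) contains $x_i^*$, so the projection does not increase the distance to $x_i^*$. Hence $\mathcal A_{j+1}$ holds with conditional probability at least $1-p$, and surely if $\sigma=0$.

Whatever the perturbations, (9) gives $\|\bar x^{j+1}-\bar x^j\|_\infty\le R_j$. Consequently,
$$\mathcal A_j\ \text{ implies }\ \|\bar x^{j'}-x^*\|_\infty\le3R_j\quad\text{for all } j'\ge j. \tag{19}$$

For Theorem 4.7, $\mathcal A_j$ holds for every finite $j\le J$. With (19), this gives $\|\bar x^j-x^*\|_\infty\le\max\{R_j,3\bar R\}$ for all $j$. It proves (10) when $\operatorname{ops}(k)=0$. Each round has $ST$ steps, where $T=\lceil8\sqrt\kappa\rceil$. If $\operatorname{ops}(k)\ge1$, then by Lemma 4.10 every stored estimate is a block of some $\bar x^j$ with
$$j\ge\Big\lfloor\frac{\operatorname{ops}(k)-1}{ST}\Big\rfloor\ge\frac{\operatorname{ops}(k)}{ST}-1.$$
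For such $j$ we have $R_j\le2a^{\operatorname{ops}(k)}R_0$, which proves (10).

For Theorem 4.9, let $J':=\min\{J,J_\epsilon\}$. The event $\mathcal A_{J'}$ has probability at least $1-pJ_\epsilon$. On it, (19) bounds the error of every $\bar x^j$ with $j\ge J_\epsilon$ by $3R_{J'}\le\max\{\epsilon,3\bar R\}$. By (7), round $j$ has at most
$$9S\sqrt\kappa+51200\,\frac{\chi^2S^5\sigma^2}{\mu^2R_j^2}$$
steps. Since $R_{J_\epsilon-1}>\epsilon/3$, we have $\sum_{j<J_\epsilon}R_j^{-2}\le12/\epsilon^2$. Lemma 4.10 now gives the claim with $C=12\cdot51200$. $\square$

*Proof of Corollary 4.8:* Here $\delta\le\eta/2$. Apply (12) with $r=9\eta$ and $v=x^*$, and use $10\eta\le\mu R/16$. This gives
$$\frac\mu2|c^+-x^*|^2\le f(c^+)-f(x^*)\le\frac\mu{16}\sqrt NR\,|c-x^*|+\frac\mu{16}|c-x^*|^2.$$
Hence $|c^+-x^*|\le\frac12\max\{\sqrt NR,|c-x^*|\}$. The initial Euclidean error is at most $\sqrt NR_0$, so after $M$ stages it is at most $\sqrt NR$. Lemmas 4.13 and 4.10 complete the proof. $\square$

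## V. Comparison with Other Algorithms

We first show that, for diagonally dominant problems, the error floor and both terms of (11) are necessary up to logarithmic factors. The arguments are standard two-point constructions; see [5], [22] for the third.

*Proposition 5.1:* Let $L>\mu$ and $0<\epsilon\le R_0/2$. Consider an algorithm whose agents access $f$ only through one evaluation (6) of their own partial gradient per computation event, at a point of their choice. Suppose that it achieves $\operatorname{err}(k)\le\epsilon$ with probability at least $3/4$ whenever $\operatorname{ops}(k)\ge q$. Suppose that it does so for all $N$, all admissible schedules and perturbations, and all $\mu$-diagonally dominant, $L$-smooth quadratics on $[-R_0,R_0]^N$, with initial estimates zero. Then
$$\epsilon\ge\frac\delta\mu,\qquad q\ge\frac{\sigma^2}{64\mu^2\epsilon^2},\qquad q\ge\frac{\sqrt{\kappa-1}}2\ln\frac{R_0}\epsilon-1.$$

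*Proof:* Use the synchronous schedule, with one evaluation per agent per cycle. For the first two claims, take $N=1$ and $f_\pm(x)=\frac\mu2(x\mp m)^2$.

If $\epsilon<\delta/\mu$, choose $\epsilon<m\le\min\{\delta/\mu,R_0\}$. The biases $\pm\mu m$ make both oracles return $\mu x$. No estimate is within $\epsilon$ of both minimizers, which is a contradiction.

For the second claim, let $\sigma>0$. Take $m=2\epsilon$ and Gaussian noise of variance $\sigma^2/4$, which satisfies Assumption 4.5. The Kullback–Leibler divergence between the two laws of $q$ evaluations is $32q\mu^2\epsilon^2/\sigma^2$. Their total variation distance must be at least $1/2$, so Pinsker's inequality makes the divergence at least $1/2$.

For the third claim, let $N=q+2$ and $\theta:=(L-\mu)/4$. Let $\zeta\in(0,1)$ solve $\zeta+1/\zeta=2+\mu/\theta$, so that $\ln(1/\zeta)\le\sqrt{\mu/\theta}=2/\sqrt{\kappa-1}$. Let $H$ be tridiagonal with off-diagonal entries $-\theta$ and diagonal entries $\mu+2\theta$, except that $H_{NN}=\mu+2\theta-\theta\zeta$. Put $v_i:=R_0\zeta^{i-1}$ and
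$$f_\pm(x):=\tfrac12\langle x\mp v,H(x\mp v)\rangle.$$
Only the first entry of $Hv$ is nonzero, so only agent $1$ has different partial gradients in the two problems. Information travels one link per cycle. Hence agent $N$ cannot distinguish the problems after $q$ cycles, and $\epsilon\ge R_0\zeta^{q+1}$. $\square$

Next we show that synchronizing a standard accelerated method does not solve Problem 1. Consider the synchronous iteration
$$x^{t+1}=x^t+\lambda(x^t-x^{t-1})-\gamma\Big(\nabla f\big(x^t+\nu(x^t-x^{t-1})\big)+b^t\Big) \tag{20}$$
with
$$0<\gamma\le4/L,\qquad 1-2\sqrt{\gamma\mu}\le\lambda\le1,\qquad 0\le\nu\le1.$$
This range contains Polyak's tuning of the heavy ball method [23] and Nesterov's constant-momentum tuning [5].

*Proposition 5.2:* Let $h\ge10$ be an integer, $N=2^{h+1}-1$, and $L/\mu\ge h^4$. There is a $\mu$-diagonally dominant, $L$-smooth quadratic on $\mathbb R^N$ with the following property. For all parameters in the above range and all $\delta>0$, some bias with $\|b^t\|_\infty\le\delta$ and some solution of (20) satisfy
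$$\limsup_{t\to\infty}\|x^t-x^*\|_\infty\ge e^{-14}\,\frac{\sqrt N}{h^2}\,\frac\delta\mu.$$

*Proof:* Let $A$ be the adjacency matrix of the complete binary tree of depth $h$. Put $\theta:=\mu(h^2-1)/3$, $H:=\mu h^2I-\theta A$, and $f(x):=\frac12\langle x,Hx\rangle$. All degrees are at most $3$, so $H$ is $\mu$-diagonally dominant and $|H|\le2\mu h^2\le L$. The minimizer is $x^*=0$.

Choose $\omega$ so that $\phi:=1-e^{-\mathrm i\omega}$ has modulus $h\sqrt{\gamma\mu}$, which is at most $2/h$. For any complex vector $u$, the sequence $x^t=\operatorname{Re}(ue^{\mathrm i\omega t})$ solves (20) with $b^t=\operatorname{Re}(\hat be^{\mathrm i\omega t})$, where
$$\hat b=-(1+\nu\phi)(H-sI)u,\qquad s:=\frac{|\phi|^2-(1-\lambda)\phi}{\gamma(1+\nu\phi)}.$$
Both $(1-\lambda)/|\phi|$ and $|\nu\phi|$ are at most $2/h$, so $|s/(\mu h^2)-1|\le5/h$. Hence $H-sI=-\theta(A+\zeta I)$ for some complex $\zeta$ with $|\zeta|\le16/h$.

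Define
$$v_{-1}=0,\qquad v_0=1,\qquad v_{j+1}=-v_{j-1}-\zeta v_j/\sqrt2.$$
Then $|v_{h+1}|\le(1+12/h)^{h+1}\le e^{14}$. Let $u$ equal $2^{-j/2}v_j$ at every vertex of depth $j$. The recurrence shows that $(A+\zeta I)u$ vanishes except at the leaves, where it has modulus $2\cdot2^{-(h+1)/2}|v_{h+1}|$. Therefore $\|\hat b\|_\infty\le e^{14}\mu h^2/\sqrt N$, while the root follows $\cos\omega t$. Multiplying $u$ by $e^{-14}\sqrt N\delta/(\mu h^2)$ gives the claim. $\square$

In this example, small errors at the leaves excite an oscillation at the root that is larger than $\delta/\mu$ by a factor of order $\sqrt N/\log^2N$. On the same problem, Theorem 4.7 bounds the limiting error of Algorithm 1 by $240(h+5)\delta/\mu$ for every bias of size at most $\delta$. Proposition 5.2 concerns the iterates of (20) and makes no claim about averaged or otherwise modified versions of them.

## VI. Conclusion

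We gave a totally asynchronous block-based momentum algorithm that uses increasing dry friction to combine acceleration with robustness in the maximum norm. For block diagonally dominant problems, its cycle count, its error floor under adversarial gradient errors, and its cost under subexponential noise are optimal up to logarithmic factors. It remains open whether the factor $\log N$ in the error floor can be removed at an accelerated rate, and whether the same bounds can be obtained without counters.
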